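# A Complete Language for Semialgebraic Queries on Private Sketches of Real-Valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each member of a population holds a few real numbers and publishes a single $\varepsilon$-private message. Later an analyst fills in the constants of a fixed query and estimates the fraction of the population that satisfies it. Mishra and Sandler asked for a language describing the queries that can be answered cheaply from such sketches. We give one for queries in first-order real arithmetic, including queries with equalities.

The *width* of a query is the least $r$ for which it is a signed sum of clauses, each having at most $r$ comparisons $f(\text{profile})>g(\text{constants})$ and any number of equalities of the same form. We work at precision $k$: inputs are bounded by $2^k$, and we exclude near misses, on which one of a suitable finite set of polynomials is nonzero but smaller than $2^{-k}$. For $\varepsilon\le1$, sufficiently small error $\alpha$ and large $k$, a query of width $r$ that depends on the profile requires $\Theta(k^{2r}/\varepsilon^2\alpha^2)$ users. A query of infinite width requires $2^{\Theta(k)}/\varepsilon^2\alpha^2$ users. One-bit sketches attain the upper bounds, and the lower bounds hold for all non-interactive schemes. The width of a query with algebraic coefficients is computable.

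## 1 Introduction

People who do not trust anyone with their data can still contribute to statistics, by randomizing the data before releasing it [17]. This is most convenient when each person publishes once and is never contacted again. The published message must then serve questions whose details are chosen afterwards.

Mishra and Sandler [14] showed that a very short sketch of a set of attributes supports every conjunctive query on that set, with error independent of the number of attributes. They assembled intervals, means and other queries from conjunctive ones. They left open a description of the queries that can be assembled from few conjunctive queries, ideally as a query language. They also asked how much is gained by sketching arbitrary functions of a profile.

Particular queries are now well studied. A threshold on a $k$-bit attribute needs polynomially many users in $k$ [8, 10], whereas arbitrary halfplanes need exponentially many, as follows from [1, 10, 11]. For a general finite workload, Edmonds, Nikolov and Ullman [10] approximately characterize the number of users by a factorization norm. For a query with $k$-bit attributes, however, this norm is the value of an exponentially large semidefinite program, a different one for each $k$. It does not tell us the growth rate from the text of the query.

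In this paper we show that for arithmetic queries the growth rate is governed by one syntactic quantity.

**Our Contributions** A query is a fixed first-order formula over the reals in a profile $x$ and constants $c$. Our language consists of signed sums of clauses. A clause may test $x$ alone, test $c$ alone, test equalities $f(x)=g(c)$, and make comparisons $f(x)>g(c)$. Only comparisons count towards its width. Theorem 2.1 makes three assertions about real-valued profiles at precision $k$, with near misses excluded as in Definition 2, $\varepsilon\le 1$ and small error $\alpha$.

* *The language gives the cost up to a constant.* A query that depends on the profile and has least width $r$ needs $\Theta(k^r)$ conjunctive queries on sketched functions, and $\Theta(k^{2r}/\varepsilon^2\alpha^2)$ users. No non-interactive scheme improves on sketching by more than a factor independent of $k,\varepsilon,\alpha$.
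* *The language is complete.* A query that is not equivalent to one in the language, at every point, needs exponentially many users. Thus no query has cost $k^3$, $k^2\log k$ or $2^{\sqrt k}$.
* *The classification is effective.* An algorithm computes the width of any formula with algebraic coefficients.

The main step is a duality between expressions and obstructions. If no rewriting lowers the width below $r$, then the query contains a *corner* at which $r$ independent comparisons interact. If no expression exists at all, then the query contains a *twist*, an incidence relation along which averaging destroys fine detail.

**Related Work** Our upper bound combines the prefix decomposition of [14] with a one-bit frequency oracle in the style of Bassily and Smith [2]. Lemma 5.1 is a version of the information bounds of [9, 10]. The $\Omega(k^2)$ bound for thresholds appears in [10]. Matoušek, Nikolov and Talwar [13] determined the order of the factorization norm of axis-parallel boxes.

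The closest structural result is due to Parcet, de la Salle and Tablate [15]. Near a transverse point of a smooth boundary, they show that a domain defines a bounded Schur multiplier on a Schatten class, with $1<p<\infty$ and $p\ne2$, exactly when it has the form $f(x)>g(c)$. We treat singular boundaries and sets of every codimension, and we determine how many comparisons must be multiplied together.

We borrow three further ideas. Varchenko and Gelfand [16] detect the degree of a polynomial in the halfspaces of a hyperplane arrangement by iterated jumps. Lemma 4.4 is a nonlinear, two-party analogue of their theorem. The path surgery in Appendix A comes from Basu, Gabrielov and Vorobjov [3]. The smoothing argument in Lemma 5.3 follows the method of Christ, Nagel, Stein and Wainger [7].

## 2 Preliminaries

A user holds a *profile* $x\in\mathbb R^m$, and the analyst chooses *constants* $c\in\mathbb R^n$. A *query* is a semialgebraic set $S\subseteq\mathbb R^m\times\mathbb R^n$, that is, a Boolean combination of polynomial inequalities. By quantifier elimination this covers all first-order formulas over the reals. A function is semialgebraic if its graph is. We write $S_c=\{x:(x,c)\in S\}$, and $[\cdot]$ for the indicator of a condition.

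**Definition 1** *In an $\varepsilon$-private scheme, each user publishes one string, computed from her profile, private coins and public coins. For every value of the public coins, the probability of each string is a Borel function of the profile, and changes by a factor of at most $e^\varepsilon$ between any two profiles. Users do not know $c$.*

Even a threshold on a real attribute requires some limit on precision. Our convention preserves exact equalities and excludes near misses.

**Definition 2** *A guard is a finite set $\mathcal P$ of polynomials in $(x,c)$. A pair $(x,c)$ is $k$-clear if its coordinates have absolute value at most $2^k$, and every $P\in\mathcal P$ satisfies $P(x,c)=0$ or $|P(x,c)|\ge2^{-k}$.*

If the guard has algebraic coefficients, then all pairs with $k$-bit rational coordinates are $O(k)$-clear, by Liouville's inequality. So the convention excludes nothing from ordinary $k$-bit data.

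A scheme for $M$ users is *$\alpha$-accurate* if, whenever all pairs $(x_i,c)$ are $k$-clear, the analyst estimates $\frac1M\sum_i[x_i\in S_c]$ within $\alpha$ with probability at least $2/3$. Let $M^*$ be the least number such that $\varepsilon$-private, $\alpha$-accurate schemes exist for all $M\ge M^*$.

**Conjunctive queries** A conjunctive query on a sketched function $y(x)$ counts the users with a given value of $y$. Accordingly, a *lookup* is an expression $z(c)[y(x)=v(c)]$. Here $y$ is any Borel function with finite range, $v$ is arbitrary, and $z(c)\in\{-1,0,1\}$. Let $T^*$ be the least number of lookups whose sum equals $1_S$ on all $k$-clear pairs.

**Definition 3** *A clause with $r$ comparisons is a product*
$$[x\in A]\,[c\in B]\,\prod_{j}[f'_j(x)=g'_j(c)]\,\prod_{i=1}^r[f_i(x)>g_i(c)]$$
*with finitely many factors, in which all sets and functions are semialgebraic. The width of a function is the least $r$ such that it equals, everywhere, a finite integer combination of clauses with at most $r$ comparisons. If there is no such $r$, the width is infinite. The width of $S$ is that of $1_S$.*

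**Theorem 2.1 (Classification)** *Let $S$ be a query for which some $S_c$ is neither empty nor $\mathbb R^m$. There are a guard $\mathcal P_0$ and $\alpha_0>0$ such that the following holds for every guard $\mathcal P\supseteq\mathcal P_0$, all sufficiently large $k$, and all $0<\varepsilon\le1$ and $0<\alpha\le\alpha_0$.*

1. *If $S$ has finite width $r$, then $r\le\min(m,n)$, $T^*=\Theta(k^r)$ and $M^*=\Theta(k^{2r}/\varepsilon^2\alpha^2)$.*
2. *If $S$ has infinite width, then $T^*=2^{\Theta(k)}$ and $M^*=2^{\Theta(k)}/\varepsilon^2\alpha^2$.*

*The implied constants depend only on $S$ and $\mathcal P$. The lower bounds hold for every guard. If $S$ is given with real algebraic coefficients, its width is computable.*

We use standard facts about semialgebraic sets [4, 5]: quantifier elimination, dimension theory, uniform bounds on the number of components in a family, and cylindrical decomposition into Nash cells. (*Nash* means semialgebraic and analytic.) A semialgebraic set is null exactly when it has empty interior. We abbreviate "almost everywhere" to "a.e."

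## 3 Sketches

This section proves the upper bounds. Suppose that $1_S=\sum_{j=1}^Tz_j(c)[y_j(x)=v_j(c)]$ on clear pairs. For each user independently, the public coins supply a uniform index $j\in\{1,\dots,T\}$ and a function $H$ with uniform, pairwise independent values in $\{\pm1\}$.

**Algorithm 1** SKETCH AND QUERY

1. The user publishes $s=H(y_j(x))$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and $s=-H(y_j(x))$ otherwise.
2. The analyst reports the average over users of $T\,z_j(c)\,s\,H(v_j(c))/\tanh(\varepsilon/2)$.

**Lemma 3.1 (Privacy and utility)** *$M^*=O((T^*)^2/\varepsilon^2\alpha^2)$.*

*Proof.* Step 1 is $\varepsilon$-private for every $j$ and $H$. Since $\mathbb E[H(y)H(v)]=[y=v]$, a user's contribution in Step 2 has mean $1_S(x,c)$. Contributions are independent and have magnitude $O(T/\varepsilon)$. Apply Chebyshev's inequality. ■

**Lemma 3.2 (Number of lookups)** *There is a guard $\mathcal P_0$ such that, for every guard containing it, $T^*\le2^{O(k)}$, and $T^*=O(k^r)$ if $S$ has width $r$.*

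*Proof.* Put the polynomials describing $S$ in $\mathcal P_0$. On clear pairs, their signs are determined by $c$ and a rounding of $x$ to $O(k)$ bits. One lookup for each rounded value gives the first bound.

Now let $F(x,c)$ be any semialgebraic function. At each point, its value is a root of one of the polynomials describing its graph that does not vanish identically over that point. Otherwise the graph would contain a vertical interval. Put the coefficients of these polynomials, which are polynomials in $(x,c)$, in $\mathcal P_0$. By Cauchy's root bound, on clear pairs either $F=0$ or $2^{-Ck}\le|F|\le2^{Ck}$.

Apply this to $f$, $g$ and $f-g$ for every comparison and equality in an expression of width $r$. On clear pairs, $\lfloor2^{Ck}f(x)\rfloor$ and $\lfloor2^{Ck}g(c)\rfloor$ are ordered exactly as $f(x)$ and $g(c)$ are, ties included. After adding a common offset they are strings $a,b$ of $K=O(k)$ bits, and
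$$[a>b]=\sum_{l=1}^K[b_l=0]\,[a_1\dots a_l=b_1\dots b_{l-1}1].$$
A product of equalities is one equality of tuples, and $[x\in A]$ is an equality. So each clause is a sum of at most $K^r$ lookups. ■

## 4 Corners and twists

Throughout this section, sets and maps are semialgebraic unless they are obtained from the Frobenius theorem, and $h$ is integer-valued.

**Intuition** The jump of a function across a boundary acts like a derivative. The function $[x_1>c_1][x_2>c_2]$ jumps by $[x_2>c_2]$ across $x_1=c_1$, and this in turn jumps by $1$ across $x_2=c_2$. Each jump uses up a comparison, so a nonzero $r$-fold jump forces width at least $r$. We need the converse, which is a kind of integration. The difficulty is that the integral must again keep the user's variables apart from the analyst's.

### 4.1 Jumps

On a boundary $f(x)=g(c)$ the two parties share a number. We therefore work in *spaces* with three blocks of coordinates $(t,u,v)$, any of which may be empty. The user knows $(t,u)$ and the analyst knows $(t,v)$. The *join* of two sets is
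$$A\bowtie B=\{(t,u,v):(t,u)\in A,\ (t,v)\in B\}.$$
A function is *rectangular* if it is an integer combination of indicators of joins.

Let $\mathcal F$ be a finite list of comparisons $s_i=[f_i(t,u)>g_i(t,v)]$. Let $V_r(\mathcal F)$ consist of the functions that are a.e. equal to a polynomial of degree at most $r$ in the $s_i$ with rectangular coefficients. Functions in $V_{-1}(\mathcal F)$ vanish a.e. We write $V(\mathcal F)$ for the union over $r$, and $V_r$ for the union over $\mathcal F$.

A *chart* is a $C^1$ diffeomorphism, fixing $t$, between open sets of points $(t,u)$, or between open sets of points $(t,v)$. A pair of charts *transforms* $h$: restrict $h$ to the join of their domains, change coordinates, and extend by zero. This respects a.e. equality and does not increase the degree or the number of comparisons. The next two lemmas are proved in Appendix A.

**Lemma 4.1 (Pieces)** *Given finitely many sets and functions of $(t,u)$, there is a finite partition of almost all points into open pieces with the following property. On each piece, each set has constant indicator, and each function $f$ is $C^1$ and either depends on $t$ alone or is regular. Regular means that replacing some coordinate of $u$ by $f$ gives a chart.*

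The same holds for $(t,v)$. If $f$ or $g$ is regular, then $f\ne g$ a.e. on the join of the two pieces. If either depends on $t$ alone, then $[f>g]$ and $[f=g]$ are rectangular there. We call a comparison or equality *regular* if both its functions are.

**Lemma 4.2 (Components)** *Let the $f_i$ be continuous on $A$ and the $g_i$ continuous on $B$. Let $\Omega$ be the part of $A\bowtie B$ where $f_i\ne g_i$ for all $i$. If $h$ is locally constant on $\Omega$, then it agrees on $\Omega$ with a polynomial in the $s_i$ with rectangular coefficients.*

Write $u=(u_1,u')$ and $v=(v_1,v')$. The *wall* $u_1=v_1=\tau$ is itself a space, with blocks $((t,\tau),u',v')$. On it define
$$Dh=\lim_{\eta\downarrow0}\big(h|_{u_1=\tau+\eta,\ v_1=\tau}-h|_{u_1=\tau-\eta,\ v_1=\tau}\big).$$
The limit exists and is semialgebraic. The operator $D$ is linear, and respects a.e. equality by Fubini's theorem. An *$r$-fold jump* of $h$ is $D^r$ applied to a transform of $h$. There are none if $u$ or $v$ has fewer than $r$ coordinates.

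Near almost every point of the wall, $h$ is constant on each side of the wall. To see this, take a nonzero polynomial vanishing on the discontinuities of $h$, divide out all factors $u_1-v_1$, and consider a wall point where the quotient is nonzero.

A pair of charts of the wall is also a pair of charts of the whole space, fixing $u_1$ and $v_1$. It preserves the two sides of the wall, so it commutes a.e. with $D$. Hence

$$\text{every $(r-1)$-fold jump of $Dh$ is a.e. equal to an $r$-fold jump of $h$.}\tag{1}$$

**Lemma 4.3 (A jump lowers the degree)** *If $r\ge0$ and $h\in V_r(\mathcal F)$, then $Dh\in V_{r-1}(\bar{\mathcal F})$, where $\bar{\mathcal F}$ lists the restrictions $\bar s_i$ of the comparisons to the wall. In particular, all $r$-fold jumps of a function in $V_{r-1}$ vanish a.e.*

*Proof.* It suffices to treat $h=1_{A\bowtie B}s_1\cdots s_r$. Apply Lemma 4.1 in the wall, and work on the join of two pieces contained in $A$ and $B$. If $f_i$ or $g_i$ is regular, then both one-sided limits of $s_i$ equal $\bar s_i$ a.e. Otherwise $f_i$ depends only on $(t,u_1)$ and $g_i$ only on $(t,v_1)$, so both limits are functions of $(t,\tau)$.

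If all factors are of the first kind, the jump is zero. If not, it is a function of $(t,\tau)$ times a product of at most $r-1$ of the $\bar s_i$. ■

**Lemma 4.4 (Integration)** *If $h\in V(\mathcal F)$ and all $r$-fold jumps of $h$ vanish a.e., then $h\in V_{r-1}(\mathcal F)$.*

*Proof.* We induct on $l=|\mathcal F|$, for all spaces and all $r$ at once. The cases $r=0$ and $l=0$ are immediate.

Restriction to a join of open sets is a transform, and transforms compose. So by Lemma 4.1 we may assume that $h$ is supported on the join $A\bowtie B$ of two pieces. If some comparison is rectangular there, we drop it and use induction. Otherwise all are regular, and we change charts so that $s_l=[u_1>v_1]$. Let $\mathcal F'=\mathcal F\setminus\{s_l\}$.

*Step 1: express the jump.* Since $\bar s_l=0$, Lemma 4.3 gives $Dh\in V(\bar{\mathcal F}')$. By (1) and induction, $Dh\in V_{r-2}(\bar{\mathcal F}')$. Thus $Dh$ is a.e. an integer combination of terms
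$$1_{A'}(t,\tau,u')\,1_{B'}(t,\tau,v')\prod_{i\in I}\bar s_i,\qquad |I|\le r-2.$$
Applying Lemma 4.1 in the wall and absorbing rectangular factors, we may assume that $A'\subseteq A$ and $B'\subseteq B$ are open, and that every $\bar s_i$ with $i\in I$ is regular on them.

*Step 2: remove the jump.* Let $J$ be the same combination of the functions $1_{A'}(t,u)1_{B'}(t,v)\prod_{i\in I}s_i$ on the whole space. Almost every wall point avoids the boundaries of all the $A'$ and $B'$, and has no tie in a term whose coefficient is nonzero there. Near such a point $J$ is constant. Hence $D(s_lJ)=Dh$ a.e.

Put $h'=h-s_lJ$. Then $Dh'=0$ a.e. Since $s_lJ\in V_{r-1}(\mathcal F)$, Lemma 4.3 shows that all $r$-fold jumps of $h'$ vanish a.e.

*Step 3: remove the comparison.* Replace $h'$ by its polynomial expression in $\mathcal F$. Delete closed null sets from $A$ and $B$ so that all coefficients become locally constant. Let $\Omega$ be the part of $A\bowtie B$ where $f_i\neq g_i$ for all $i<l$. It is open, and it contains almost all of $A\bowtie B$ by regularity.

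Near any point of $\Omega$, the function $h'$ depends only on $s_l$. Since $Dh'=0$ a.e., it is in fact locally constant on $\Omega$. Lemma 4.2 gives $h'\in V(\mathcal F')$, and induction gives $h'\in V_{r-1}(\mathcal F')$. Therefore $h=h'+s_lJ\in V_{r-1}(\mathcal F)$. ■

### 4.2 Corners

Equalities live on null sets, so we must apply Lemma 4.4 in every dimension. A *slice* is a nonempty set
$$\Sigma=\{(\xi(t,u),\zeta(t,v)):(t,u,v)\in A\bowtie B\},$$
where $A,B$ are open and $\xi:A\to\mathbb R^m$, $\zeta:B\to\mathbb R^n$ are Nash embeddings. The whole of $\mathbb R^m\times\mathbb R^n$ is a slice. We regard $h|_\Sigma$ as a function of $(t,u,v)$, extended by zero.

If $h$ has width at most $r$, then $h|_\Sigma\in V_r$, because equalities are a.e. rectangular by Lemma 4.1. Conversely, a polynomial of degree $r$ in comparisons on $\Sigma$, with rectangular coefficients, extends by zero to a function of width at most $r$. Indeed, membership in $\Sigma$ says that $x\in\xi(A)$, that $c\in\zeta(B)$, and that $x$ and $c$ determine the same $t$.

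**Lemma 4.5 (Covering and peeling)** *Let the set $\operatorname{supp}h=\{h\ne0\}$ have dimension $d\ge0$.*

*(a) If $h$ has finite width, then finitely many slices of dimension at most $d$ cover $\operatorname{supp}h$.*

*(b) Suppose that finitely many $d$-dimensional slices cover $\operatorname{supp}h$ up to a set of smaller dimension, and that $h|_\Sigma\in V_r$ for each of them, where $r\ge 0$. Then $\dim\operatorname{supp}(h-G)<d$ for some $G$ of width at most $r$.*

*Proof.* (a) Let $(f_i,g_i)$ list all pairs of functions in an expression for $h$. Partition $\mathbb R^m$ and $\mathbb R^n$ into Nash cells on which these functions are Nash and the tests on $x$ alone or $c$ alone are constant.

For each set $I$ of indices, take Nash cylindrical decompositions of the graphs $\{(f_I(x),x)\}$ and $\{(g_I(c),c)\}$. Choose them to refine the above partitions and to induce the same decomposition of $\mathbb R^I$. Two cells over the same base cell form a slice, parametrized by their free coordinates.

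A point of the support whose set of ties is exactly $I$ lies in such a slice. The ties in $I$ hold throughout the slice, and the strict inequalities persist near the point. So $h$ is nonzero on an open part of this slice, whose dimension is therefore at most $d$.

(b) Treat the slices in turn. For each, subtract the extension by zero of a polynomial of degree at most $r$ that represents the current function a.e. on that slice. This changes nothing outside the slice and leaves a support of dimension less than $d$ inside it. Restrictions to the other slices remain in $V_r$. ■

**Lemma 4.6 (Finite width gives a corner)** *Let $S$ have finite width $r\ge1$, and fix any guard. Then $r\le\min(m,n)$, and there is $\varphi:\{\pm1\}^r\to\{0,1\}$ with*
$$\sum_\sigma\sigma_1\cdots\sigma_r\,\varphi(\sigma)\ne0\tag{2}$$
*and the following property. For every large $N$ there are profiles $x_a$, $a\in\{1-N,\dots,2N\}^r$, and constants $c_b$, $b\in\{1,\dots,N\}^r$, such that whenever $1\le|a_i-b_i|\le N$ for all $i$, the pair $(x_a,c_b)$ is $O(\log N)$-clear and $1_S(x_a,c_b)=\varphi(\operatorname{sign}(a-b))$.*

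*Proof.* Suppose that all $r$-fold jumps of $1_S$ on all slices vanish a.e. By Lemma 4.3 the same holds for $h=1_S-G$ whenever $G$ has width less than $r$. By Lemma 4.4, every restriction of such an $h$ to a slice lies in $V_{r-1}$. Lemma 4.5 then lowers the dimension of its support repeatedly, until $h=0$. This contradicts the definition of $r$.

So some transform $\tilde h$ of some $1_S|_\Sigma$ has $D^r\tilde h\ne0$ on an open set. In particular $r\le\min(m,n)$. In the transformed coordinates put $w_i=u_i-v_i$ for $i\le r$, and let $p=(t,v,u_{r+1},u_{r+2},\dots)$ collect the remaining coordinates.

Choose a nonzero polynomial $Q(w,p)$ off whose zero set $\tilde h$ is locally constant. Each guard polynomial, read in these coordinates, is a semialgebraic function. Its nonzero values therefore satisfy a polynomial equation whose constant term is a nonzero polynomial in $(w,p)$. Include these constant terms as factors of $Q$. Then on bounded sets every guard value is either zero or $\Omega(|Q|)$ in absolute value.

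Write $Q=\sum_\beta q_\beta(p)w^\beta$, and let $\beta$ be lexicographically least with $q_\beta\not\equiv0$. Choose $p_0$ with $q_\beta(p_0)\ne0$ and $D^r\tilde h(p_0)\ne0$, such that $(0,p_0)$ avoids the boundaries of the two chart images. It then lies in their join, since otherwise $\tilde h$ would vanish nearby. With $q=\deg Q+2$, let $R_\sigma$ be the region
$$|p-p_0|<\eta,\qquad\sigma_iw_i>0\ \ (i\le r),\qquad|w_i|<|w_{i+1}|^q\ \ (i<r),\qquad|w_r|<\eta.$$
On $R_\sigma$, every other monomial $w^{\beta'}$ of $Q$ satisfies $|w^{\beta'}|\le\eta|w^\beta|$, as one sees from the first index at which $\beta'$ exceeds $\beta$. For small $\eta$ it follows that $|Q|=\Omega(|w^\beta|)$ there.

The region $R_\sigma$ is connected, so $\tilde h$ has a constant value $\varphi(\sigma)$ on it. The iterated limits defining $D^r\tilde h(p_0)$ are taken within these regions. Hence $D^r\tilde h(p_0)$ equals the sum in (2).

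Finally let $\lambda_r=N^{-2}$ and $\lambda_i=\lambda_{i+1}^q/N^2$. Starting from $(0,p_0)$, obtain $x_a$ by adding $a_i\lambda_i$ to each $u_i$, and $c_b$ by adding $b_i\lambda_i$ to each $v_i$, for $i\le r$. The pairs in the statement lie in $R_{\operatorname{sign}(a-b)}$ and have $|Q|\ge N^{-O(1)}$. ■

### 4.3 Twists

Let $Z\subseteq\mathbb R^m\times\mathbb R^n$. After removing a subset of smaller dimension, $Z$ is a Nash manifold on which the projections to $x$ and to $c$ have locally constant rank. Let $E_1$ be the bundle of tangent vectors that keep $x$ fixed, and $E_2$ the bundle of those that keep $c$ fixed.

We call $Z$ *flat* if the vector fields in $E_1+E_2$ are closed under Lie brackets on this manifold. Otherwise closure fails on a nonempty relatively open set. For example, on $x_2=c_1x_1+c_2$ use the coordinates $(x_1,c_1,c_2)$. The two bundles are spanned by $\partial_{c_1}-x_1\partial_{c_2}$ and $\partial_{x_1}$. Their bracket is $\partial_{c_2}$, so this set is not flat.

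**Lemma 4.7 (Flat sets lie in equalities)** *A flat set of dimension $d$ is covered, up to smaller dimension, by finitely many sets of dimension at most $d$, each defined by a clause without comparisons.*

*Proof.* We may assume that $Z$ is a Nash manifold on which $E_1,E_2$ have constant ranks $e_1,e_2$. By the Frobenius theorem, $E_1+E_2$ has analytic leaves of dimension $e_1+e_2$. A small part of a leaf projects onto manifolds $X\subseteq\mathbb R^m$ and $Y\subseteq\mathbb R^n$ of dimensions $e_2$ and $e_1$. So it is open in $X\times Y$. Near each of its points, the two fibers of $Z$ through that point coincide with $X$ and $Y$.

There is a degree bound $\Delta$ such that every fiber of $Z$ lies in an algebraic set of the same dimension defined in degree at most $\Delta$. Indeed, the projection of an $e$-dimensional fiber to any $e+1$ coordinates lies in a hypersurface of bounded degree, by quantifier elimination.

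For $(x,c)\in Z$, consider the space of polynomials of degree at most $\Delta$ that vanish near $x$ on the fiber over $c$. Consider also the corresponding space with $x$ and $c$ exchanged. Let the *code* of $(x,c)$ be the pair of orthogonal projection matrices onto these spaces. The code is a semialgebraic function. It specifies algebraic sets of dimensions at most $e_2$ and $e_1$ that contain $x$ and $c$.

By analyticity the code is locally constant along leaves. Hence the set of codes has dimension at most $d-e_1-e_2$. The code is also locally constant on each fiber, and fibers have boundedly many components. List the codes occurring with $x$ in lexicographic order as $f_1(x),f_2(x),\dots$, and those occurring with $c$ as $g_1(c),g_2(c),\dots$.

The finitely many sets $\{f_i(x)=g_j(c)\}$, taken where both sides are defined, cover $Z$. Each has dimension at most $(d-e_1-e_2)+e_2+e_1=d$. ■

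**Definition 4** *A twist of $h$ consists of a slice $\Sigma$, a Nash submanifold $Z\subseteq\Sigma$ and a point of $Z$ near which the following hold. Both projections have constant rank on $Z$, and $E_1+E_2$ is nowhere closed under brackets. The function $h$ is constant on $Z$ and locally constant on $\Sigma\setminus Z$, but is not constant on any neighborhood of the point in $\Sigma$.*

**Lemma 4.8 (Infinite width gives a twist)** *If $S$ has infinite width, then $1_S-G$ has a twist for some $G$ of finite width.*

*Proof.* Choose $G$ of finite width to minimize the dimension $d$ of the support of $h=1_S-G$. The support is nonempty. Suppose that $h$ has no twist.

Near a generic point of its $d$-dimensional part, the support is a manifold on which $h$ is a nonzero constant and off which $h$ vanishes. So the support is flat, or we would have a twist with $\Sigma=\mathbb R^m\times\mathbb R^n$. By Lemmas 4.7 and 4.5(a), it is covered up to smaller dimension by finitely many $d$-dimensional slices. Fix one of them, $\Sigma$.

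Let $\Gamma$ be the set of points of $\Sigma$ having no neighborhood in $\Sigma$ on which $h$ is a.e. constant. It is relatively closed and has dimension at most $d-1$. If its dimension is $d-1$, take a cell decomposition adapted to $h$ and $\Gamma$. Near a generic point of $\Gamma$, the function $h$ is constant on $\Gamma$ and locally constant off it. So $\Gamma$ is flat too.

In either case $\Gamma$ is covered, up to dimension at most $d-2$, by finitely many clauses without comparisons, each of dimension less than $d$. Read these clauses in the coordinates of $\Sigma$ and apply Lemma 4.1. Refine the pieces so that every factor other than a regular equality is constant on each join of pieces.

On such a join, a clause with no regular equality is constant and null, hence empty. Let $\Omega$ be the part of the join where all the regular equalities fail. Then $\Gamma\cap\Omega$ has codimension at least two. Such a set cannot disconnect a ball, so $\Gamma\cap\Omega$ is empty.

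The local a.e. value of $h$ is thus a locally constant semialgebraic function on $\Omega$. Applying Lemma 4.2 on each join shows that $h|_\Sigma\in V_r$ for some $r$. Now Lemma 4.5(b) contradicts the choice of $G$. ■

## 5 Limits on utility

Both obstructions yield pairs of populations that the query distinguishes, but that no function of the profile distinguishes for a typical $c$.

**Lemma 5.1 (Indistinguishable populations)** *Let $c$ be random. For each $c$, let $\mu_c,\nu_c$ be distributions on profiles that form $k$-clear pairs with $c$. Suppose that $|\mu_c(S_c)-\nu_c(S_c)|\ge z>0$ always, and that*
$$\mathbb E_c\Big(\int g\,d\mu_c-\int g\,d\nu_c\Big)^2\le\kappa\quad\text{for every Borel }g\text{ with }|g|\le1.$$
*Then $M^*=\Omega(z^2/\kappa\varepsilon^2\alpha^2)$ for $\varepsilon\le1$ and $\alpha\le\alpha_0(z)$.*

*Proof.* We may assume $\kappa\le4$. Put $\theta=8\alpha/z\le1$, and for each $c$ fix a profile $x_c$ that forms a clear pair with it. Draw $M$ profiles independently, either all from $(1-\theta)\delta_{x_c}+\theta\mu_c$ or all from $(1-\theta)\delta_{x_c}+\theta\nu_c$.

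The true answers in the two experiments have means at least $8\alpha$ apart and variance at most $\theta/M$. If $M\ge30/(z\alpha)$, an accurate estimate lies within $3\alpha$ of the relevant mean with probability at least $3/5$. So for every $c$ the two transcripts have total variation distance at least $1/5$. By Pinsker's inequality, their relative entropy is at least $2/25$.

Fix the public coins and a user. Let $\pi(s|x)$ be the probability that she publishes $s$, and put $g_s(x)=\pi(s|x)/\pi(s|0)-1$ for each possible $s$. Privacy gives $|g_s|\le2\varepsilon$. The $\chi^2$-divergence between her messages in the two experiments is at most
$$e^\varepsilon\theta^2\sum_s\pi(s|0)\Big(\int g_s\,d\mu_c-\int g_s\,d\nu_c\Big)^2,$$
whose mean over $c$ is at most $11\theta^2\varepsilon^2\kappa$.

Relative entropy is at most $\chi^2$-divergence, and adds over users given the public coins. Hence every feasible $M\ge30/(z\alpha)$ satisfies $M\ge z^2/(8800\kappa\varepsilon^2\alpha^2)$. For small $\alpha$ this exceeds $\lceil30/(z\alpha)\rceil$, so it is a lower bound on $M^*$. ■

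**Lemma 5.2 (Cost of a corner)** *If $S$ has finite width $r\ge1$, then for every guard the hypothesis of Lemma 5.1 holds with $z=2^{1-r}$ and $\kappa=O(k^{-2r})$.*

*Proof.* Use Lemma 4.6 with $N=\lfloor2^{\gamma k}\rfloor$, where $\gamma>0$ is small enough to make the pairs $k$-clear. Let $\ell=\sum_{j=1}^N1/j=\Theta(k)$. Put $\omega(j)=1/(j\ell)$ for $1\le|j|\le N$, and $\omega(j)=0$ otherwise.

Take $c=c_b$ with $b$ uniform. Let $\mu_c,\nu_c$ be the positive and negative parts of
$$2^{1-r}\sum_a\prod_{i=1}^r\omega(a_i-b_i)\,\delta_{x_a}.$$
Each orthant of $a-b$ carries absolute mass $2^{1-r}$, so both parts are probability distributions. By (2), their values on $S_c$ differ by at least $2^{1-r}$.

The sums $\sum_{j\le N}\sin(j\vartheta)/j$ are bounded uniformly in $N$ and $\vartheta$. So convolution with $\omega^{\otimes r}$ has norm $O(\ell^{-r})$ on $\ell^2(\mathbb Z^r)$. The vector $(g(x_a))_a$ has squared norm at most $(3N)^r$. Averaging over the $N^r$ values of $b$ gives $\kappa=O(\ell^{-2r})$. ■

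For twists we use two classical facts.

* *Accessibility* [12]. Suppose that a family of vector fields and their iterated brackets span the tangent spaces of a $d$-dimensional manifold. From any point, and within any neighborhood of it, one can follow $d$ fields of the family in succession so that the endpoint has rank $d$ as a function of the $d$ times, at some choice of times.
* *Sublevel sets.* If $J\not\equiv0$ is analytic on a connected open set, then on each compact subset the volume of $\{|J|\le\eta\}$ is $O(\eta^\gamma)$ for some $\gamma>0$.

**Lemma 5.3 (Cost of a twist)** *If $G$ has finite width and $h=1_S-G$ has a twist, then for every guard the hypothesis of Lemma 5.1 holds with $z=1$ and $\kappa=2^{-\Omega(k)}$.*

*Proof.* We work near a base point $z_0=(x_0,c_0)\in Z$, which we move finitely many times, shrinking its neighborhood as needed.

*Step 1: a small shift changes $h$.* Move $z_0$ so that the span of $E_1$, $E_2$ and their iterated brackets has constant rank. Let $L$ be its analytic leaf through $z_0$. The projections of $L$ are submersions onto analytic manifolds $X$ and $Y$, with kernels $E_1$ and $E_2$. We identify $X$ and $Y$ with Euclidean open sets by analytic coordinates. The shared coordinate $t$ of $\Sigma$ is constant along $E_1$ and $E_2$, hence on $L$. Thus $X\times Y\subseteq\Sigma$.

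Since $TL\ne E_1+E_2$, there is a direction $e$ in $X$ such that $(e,0)$ is not tangent to $L$ at $z_0$. It is not tangent to $Z$ either, since it would then belong to $E_2$.

Locally, $\Sigma\setminus Z$ is either connected or consists of the two sides of a hypersurface. On at least one component, $h$ differs from its value on $Z$. So, after possibly negating $e$, the difference $h(x+\delta e,c)-h(x,c)$ is a nonzero constant for $(x,c)\in L$ near $z_0$ and small $\delta>0$.

*Step 2: the shift does not change $G$.* Move $z_0$ within $L$ so that the functions in an expression for $G$ are analytic on $X$ and $Y$, and its tests on $x$ alone or $c$ alone are constant. This is possible because, on a dense open set, an analytic manifold lies locally in a single cell of any given Nash decomposition.

For each pair $f,g$ in the expression, we can further arrange that either $f(x_0)\ne g(c_0)$, or $f(x)=g(c)$ throughout $L$. In the second case the common value is constant along $E_1$ and $E_2$. It is then constant on $L$, so $f=g$ throughout $X\times Y$. Hence $G$ is constant near $z_0$ in $X\times Y$, and
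$$1_S(x+\delta e,c)-1_S(x,c)\text{ is identically }1\text{ or identically }-1.\tag{3}$$

*Step 3: the pairs are clear.* For a guard polynomial $P$, the function $P(x+\delta e,c)$ is analytic in $(x,c)\in L$ and $\delta$. It is either identically zero or equal to $\delta^jU$, where $j\ge0$ and $U|_{\delta=0}\not\equiv0$. Move $z_0$ so that all these $U$ are nonzero at $(z_0,0)$. Take $\delta=2^{-\gamma k}$ for a small $\gamma>0$. For large $k$, both the shifted and the unshifted pairs are $k$-clear.

*Step 4: averaging hides the shift.* Use coordinates $(c,y)$ on $L$. Let $\psi\ge0$ be a smooth cutoff with small support and $\psi(z_0)>0$. Define
$$\mathcal Rf(c)=\int f(x(c,y))\,\psi(c,y)\,dy.$$
Since both projections are submersions, $\mathcal R:L^2(X)\to L^2(Y)$ is bounded, and its adjoint is an average of the same form. Given $|g|\le1$, let $f(x)=g(x)-g(x+\delta e)$ on a fixed bounded neighborhood of the projection of $\operatorname{supp}\psi$, and $f=0$ elsewhere. We claim that, uniformly in $g$,
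$$\|\mathcal Rf\|_2^2\le\delta^{\Omega(1)}.\tag{4}$$

Let $q=\dim L+1$. A *chain* is a sequence $(z_1,z_1',\dots,z_q,z_q')$ in $L$ such that $z_i,z_i'$ have the same $c$, and $z_i',z_{i+1}$ have the same $x$. Chains form an analytic manifold, since it is an iterated fiber product of submersions. Let $F$ send a chain to its first and last profiles $(x,x')$. Then
$$\langle(\mathcal R^*\mathcal R)^qf,f\rangle=\int f(x)f(x')\,\Psi,$$
where $\Psi$ is a smooth density on chains. If the support of $\psi$ is small enough, $\Psi$ has compact support in a coordinate ball around the constant chain at $z_0$.

Apply accessibility to the fields in $E_1$ and $E_2$, and pad the resulting paths with trivial moves. This gives a chain in the ball at which $x'$ can be moved in every direction while $x$ stays fixed. The map to $x$ is itself a submersion, so $F$ is a submersion at this chain. Hence some minor $J$ of $dF$ of order $2\dim X$ is not identically zero.

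Put $\Phi(x,x')=f(x)g(x')$ and $\hat e=(0,e)$. The last integral equals
$$\int\big(\Phi(F)-\Phi(F+\delta\hat e)\big)\,\Psi.$$
Let $\chi$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Replacing $\Psi$ by $\Psi_\eta=\chi(J/\eta)\Psi$ changes the integral by $O(\eta^{\gamma'})$ for some $\gamma'>0$, by the sublevel bound.

Where $J\ne0$, Cramer's rule gives a vector field $W$ with $dF(W)=\hat e$, whose coefficients are analytic functions divided by $J$. If $\Phi$ is smooth, integration by parts gives
$$\frac d{ds}\int\Phi(F+s\hat e)\,\Psi_\eta=-\int\Phi(F+s\hat e)\operatorname{div}(\Psi_\eta W)=O(\eta^{-2}\|\Phi\|_\infty).$$
So the image of $\Psi_\eta$ under $F$ is within total variation $O(\delta\eta^{-2})$ of its translate by $\delta\hat e$. This bound applies to bounded Borel $\Phi$ as well.

Taking $\eta=\delta^{1/3}$ gives $\langle(\mathcal R^*\mathcal R)^qf,f\rangle\le\delta^{\Omega(1)}$. Jensen's inequality for the spectral measure of $\mathcal R^*\mathcal R$ gives
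$$\|\mathcal Rf\|_2^{2q}\le\|f\|_2^{2q-2}\,\langle(\mathcal R^*\mathcal R)^qf,f\rangle,$$
and (4) follows.

*Step 5: the populations.* Take $c$ uniform in a small ball around $c_0$, on which $\int\psi(c,y)\,dy$ is bounded below. Let $\mu_c$ be the law of $x(c,y)$ when $y$ has density proportional to $\psi(c,\cdot)$. Let $\nu_c$ be its shift by $\delta e$. The pairs are clear by Step 3. Equation (3) gives $z=1$, and (4) gives $\kappa=2^{-\Omega(k)}$. ■

**Proof of Theorem 2.1** Lemmas 3.1 and 3.2 give the upper bounds. For finite $r\ge1$, Lemma 4.6 bounds $r$, and Lemmas 5.1 and 5.2 bound $M^*$ from below. For $r=0$, fix $c$, one profile in $S_c$ and one outside it. Both pairs are clear for large $k$, so Lemma 5.1 applies with $z=1$ and $\kappa=4$. For infinite width, use Lemmas 4.8, 5.3 and 5.1. The lower bounds on $T^*$ follow from those on $M^*$ by Lemma 3.1. Computability is proved in Appendix B. ■

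### 5.1 Computable queries

An expression bounds the width from above, and a nonzero jump bounds it from below. In these examples we omit the factor $1/\varepsilon^2\alpha^2$.

**Conjunctions and intervals** A conjunction of equalities $x_i=c_i$ has width zero. The queries $x_1\le c$, $\ x_1+x_2<c$ and $(x_1=c_1)\wedge(x_2<c_2)$, all considered in [14], have width one and need $\Theta(k^2)$ users. Boxes in $d$ dimensions need $\Theta(k^{2d})$.

**Cancellation** Consider the query that at least two of
$$x_1>c_1,\qquad x_2>c_2,\qquad x_1+x_2\le c_1+c_2$$
hold. The number that hold is always one or two, so the query equals their sum minus one. It needs $\Theta(k^2)$ users, while the conjunction of the first two needs $\Theta(k^4)$. Any fixed Boolean combination of comparisons $f_i(x)>g_i(c)$ on two attributes needs $O(k^4)$ users, because $r\le m$.

**Products** The query $c_1x_1+c_2x_2>0$ becomes a comparison of ratios after a case split on signs, and needs $\Theta(k^2)$ users. Both $x_2>c_1x_1+c_2$ and $x_2=c_1x_1+c_2$ have a twist and need exponentially many.

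**Finite domains** For queries of finite width $r\ge1$ there is also a version without guards. Suppose that profiles and constants range over known sets of at most $2^k$ points, and that every pair must be counted correctly. In the worst case over these sets, $\Theta(k^{2r})$ users are needed. For the upper bound, replace rounding by ranks in Lemma 3.2. For the lower bound, use Lemma 5.2 with $N=\lfloor2^{k/r}/3\rfloor$.

## 6 Conclusions and open problems

For semialgebraic queries on real-valued profiles, in the precision model of Section 2, we have answered two questions of [14]. The queries that need polynomially many conjunctive queries on sketched functions are exactly those of finite width, and the width is the degree of the polynomial. For these queries, sketching functions of the profile is optimal up to a constant among all non-interactive private schemes.

Three questions remain. First, we have not determined the constant in the exponent for queries of infinite width. Second, our lower bounds use real profiles and need not persist when profiles are confined to a grid. Over the integers, for example, $x_2=c_1x_1+c_2$ can be tested modulo a random prime [6], so a classification for integer data must involve arithmetic as well as geometry. Third, we treat the query as fixed. It would be useful to know how the constants, and the time to compute the width, grow with its length.

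## References

[1] M. Ahmed, T.-M. Cheung, H. Hatami, and K. Sareen. Communication complexity and discrepancy of halfplanes. In *SoCG*, 2024.

[2] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[3] S. Basu, A. Gabrielov, and N. Vorobjov. Monotone functions and maps. arXiv:1201.0491.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] A. Chattopadhyay, S. Lovett, and M. Vinyals. Equality alone does not simulate randomness. In *CCC*, 2019.

[7] M. Christ, A. Nagel, E. M. Stein, and S. Wainger. Singular and maximal Radon transforms: analysis and geometry. *Annals of Mathematics*, 150, 1999.

[8] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 12, 2019.

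[9] J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 113, 2018.

[10] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[11] H. Hatami, K. Hosseini, and S. Lovett. Sign-rank vs. discrepancy. *Theory of Computing*, 18(19), 2022.

[12] A. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12, 1974.

[13] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.

[14] N. Mishra and M. Sandler. Privacy via pseudorandom sketches. In *PODS*, 2006.

[15] J. Parcet, M. de la Salle, and E. Tablate. The local geometry of idempotent Schur multipliers. arXiv:2312.02895.

[16] A. Varchenko and I. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21, 1987.

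[17] S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 60, 1965.

## A Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1** First partition into open sets, up to a null set, on which the indicators are constant and each $f$ is $C^1$ with partial derivatives of constant sign.

Where all $u$-derivatives of $f$ vanish, take a cylindrical decomposition with $t$ first. The cells have connected fibers over $t$, so on each open cell $f$ depends on $t$ alone.

Where $\partial f/\partial u_i\ne0$, take a decomposition with $u_i$ last. On each open cell, replacing $u_i$ by $f$ is an injective local diffeomorphism, hence a chart.

Both properties pass to open subsets, so we may take a common refinement. ■

**Proof of Lemma 4.2** Let $F_1,\dots,F_l$ be continuous semialgebraic functions on $A$. Call a path *$j$-good* if each of $F_1,\dots,F_j$ stays between its two end values, and every $F_i$, $i\le l$, with equal end values is constant along it.

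*Claim.* For each $j$, every semialgebraic $A'\subseteq A$ has a finite semialgebraic partition such that any two points of one part are joined by a $j$-good path in $A'$.

For $j=0$, take for each set $I$ of indices a cylindrical decomposition of $\{(F_I(y),y):y\in A'\}$, with the coordinates $F_I$ first. Its cells have path-connected fibers over those coordinates. The common refinement of the induced partitions of $A'$ works.

For $j\ge1$, apply the claim for $j-1$ to $A'$, and then again to each resulting part. Two points $y,y'$ in one fine part are joined by a $(j-1)$-good path inside one coarse part. If $F_j(y)=F_j(y')$, this path is $j$-good.

Otherwise say $F_j(y)<F_j(y')$. Let $w$ be the last point of the path with $F_j(w)=F_j(y)$, and $w'$ the first later point with $F_j(w')=F_j(y')$. Between them $F_j$ stays in range. All four points lie in one coarse part, so we can replace the segments from $y$ to $w$ and from $w'$ to $y'$ by $(j-1)$-good paths in $A'$. On the new segments $F_j$ is constant and all earlier requirements are preserved. This proves the claim.

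Apply the claim with $j=l$ to the coordinates of $t$ together with the $f_i$. Let $(t,u,v)$ and $(t,\tilde u,v)$ be points of $\Omega$ with the same vector $s$ of comparisons, and with $(t,u)$ and $(t,\tilde u)$ in the same part. A good path between the latter keeps $t$ fixed and keeps each $f_i$ strictly on the same side of $g_i(t,v)$. It therefore gives a path in $\Omega$, and $h$ has the same value at both points.

Thus, for each part and each value of $s$, the function $h$ is an integer-valued semialgebraic function of $(t,v)$ alone. Summing over the parts and the values of $s$ gives the required polynomial. ■

## B Computing the width

Flatness is decidable. On a Nash cell where the projections have constant rank, the orthogonal projection onto $E_1+E_2$ and its derivatives are first-order definable. So closure under brackets is a first-order condition. The constructions in Lemmas 4.7 and 4.5(a) use only quantifier elimination and Nash cell decomposition, which are effective over the real algebraic numbers [4].

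Start with $h=1_S$ and follow the proof of Lemma 4.8. Test whether the support is flat. If it is, compute the covering slices and test each set $\Gamma$ of dimension $d-1$. A failed test exhibits a twist, and then the width is infinite by Lemmas 5.3, 5.1, 3.1 and 3.2.

If all tests succeed, some $G$ of finite width lowers the dimension of the support. By Tarski's transfer principle it can be chosen with algebraic coefficients, so enumeration finds it. After at most $m+n+1$ rounds, either a test has failed or $h=0$.

In the second case the width is finite, and we run two searches in parallel. The first enumerates expressions for $1_S$, giving upper bounds on the width. The second enumerates integers $r$ and partial semialgebraic maps $\xi(t,u),\zeta(t,v)$. It tests whether $D^r$ of $1_S(\xi,\zeta)$, extended by zero, is nonzero on an open set.

Substituting such maps into a function of width less than $r$ gives an element of $V_{r-1}$. So by Lemma 4.3, a successful test proves that the width is at least $r$. If the true width is positive, the proof of Lemma 4.6 and the transfer principle show that some test succeeds at that value. We start the lower bound at zero and stop when the two bounds meet. ■
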